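# Single-row versus multi-row facility layouts for departments of bounded length ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Row Facility Layout Problem (MRFLP) places one-dimensional departments in $m$ rows so as to minimize the weighted sum of their horizontal distances. If all departments have the same length, then using $m$ rows instead of one divides the optimal value by at least $m$. For arbitrary lengths a second row can be almost useless. We ask how the guaranteed gain depends on the ratio of the largest to the smallest length. Let $R_m(\rho)$ be the supremum of the optimal $m$-row value divided by the optimal single-row value, over all instances with length ratio at most $\rho$. We prove that $R_m(\rho)=\frac{1+\theta\ln\rho}{m+\theta\ln\rho}$ for all $m\ge2$ and $\rho\ge1$, where $\theta=\theta(m,\rho)$ lies between two positive absolute constants. If $\rho$ and $m/\ln\rho$ both tend to infinity, we obtain the sharp asymptotics $R_m(\rho)\sim\frac{\ln\rho}{2m}$. For two rows we show that $R_2(\rho)\le\frac{1+\rho}{3+\rho}$, with equality for $1\le\rho\le3$. All upper bounds come from constructions that start from an arbitrary single-row layout.

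**Key words.** Facilities planning and design; Row Layout Problem; Worst-case analysis

## 1 Introduction

An instance of the Multi-Row Facility Layout Problem (MRFLP) has departments $[n]:=\{1,\dots,n\}$, lengths $\ell_i>0$ and weights $w_{ij}\ge0$, $i<j$. An *$m$-row layout* gives each department $i$ a row $r_i\in[m]$ and a center $q_i\in\mathbb R$ such that
$$|q_i-q_j|\ge\frac{\ell_i+\ell_j}{2}\qquad\text{whenever } i\ne j \text{ and } r_i=r_j .$$
Its value is $\sum_{i<j}w_{ij}|q_i-q_j|$, and $v_m^*$ denotes the smallest possible value. The cases $m=1$ and $m=2$ are the Single-Row and the Double-Row Facility Layout Problem (SRFLP and DRFLP).

The SRFLP goes back to Simmons [14]. It contains the minimum linear arrangement problem and is therefore NP-hard [10]. In practice it is nevertheless much more tractable than the DRFLP [3]. Semidefinite methods solve single-row instances with about 40 departments [12], and heuristics handle up to 1000 [13], whereas the exact double-row method of [9] reaches 16 departments. Lower bounds for the DRFLP are derived in [4], and [2] surveys the area. It is thus useful to know what a single-row layout tells us about several rows.

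This question was taken up by Dahlbeck, Fischer and Hungerländer [5], whose paper is the closest earlier work. For equal lengths they prove $v_m^*\le v_1^*/m$ [5, Corollary 6]. For arbitrary lengths they prove $v_2^*\le\frac{n-2}{n-1}v_1^*$ and show that this factor is best possible [5, Proposition 9 and Theorem 12]. In their computations, however, the second row roughly halves the objective value.

We call $\max_i\ell_i/\min_i\ell_i$ the *spread* of an instance. The extremal instances of [5] have spread at least $10^{n-3}$, while the random test instances used there have spread at most $2$ or at most $15$. This suggests studying
$$R_m(\rho):=\sup\left\{\frac{v_m^*}{v_1^*}\;:\;\text{instances with spread at most }\rho\text{ and }v_1^*>0\right\},$$
with no restriction on the number of departments or on the weights. Enlarging all departments to the maximum length and applying [5, Corollary 6] gives $R_m(\rho)\le\rho/m$, which is void for $\rho\ge m$. We are not aware of a better bound in the literature. In particular, the results of [5] do not decide whether $R_2(2)<1$.

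A small spread is already enough to prevent halving.

**Example 1.** *Let $\ell=(3,1,1,3)$, with non-zero weights $w_{12}=w_{34}=1$ and $w_{23}=2$.*

- *The order $(1,2,3,4)$ is an optimal single-row layout. Its value is $1\cdot2+2\cdot1+1\cdot2=6$.*
- *The rows $r=(1,1,2,2)$ and centers $q=(-2,0,0,2)$ form a double-row layout of value $4$. It is optimal by the proof of Theorem 5.*

### 1.1 Main contribution

We determine $R_m(\rho)$ exactly in one range of the parameters, asymptotically in a second range, and up to absolute constants everywhere.

- For two rows we prove
$$R_2(\rho)\le\frac{1+\rho}{3+\rho},\qquad\text{with equality for }1\le\rho\le3,$$
see Section 2.2. The bound is achieved by the best of three layouts, which are built from a single-row layout with $O(n)$ arithmetic operations. For the two families of random instances in [5] it gives the factors $3/5$ and $8/9$, independently of $n$.

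- For all $m\ge2$ and $\rho\ge1$ we prove
$$\frac{1+\frac1{420}\ln\rho}{m+\frac1{420}\ln\rho}\;\le\;R_m(\rho)\;\le\;\frac{1+8\ln\rho}{m+8\ln\rho},$$
see Section 3.3. This determines both $R_m(\rho)$ and the guaranteed saving $1-R_m(\rho)$ up to absolute constant factors. The two constants are not optimized.

- If $\rho\to\infty$ and $m/\ln\rho\to\infty$, we prove
$$R_m(\rho)=(1+o(1))\,\frac{\ln\rho}{2m},$$
see Section 3.4.

The idea of averaging over several layouts derived from one single-row layout is taken from [5]. We also use volume counting and greedy coloring by decreasing size, which are standard for geometric intersection graphs (see, e.g., [6, 8]), and the alteration method [1].

## 2 The double-row facility layout problem

Section 2.1 fixes the notation and gives a reduction that is valid for any number of rows. In Section 2.2 we apply it to the DRFLP.

### 2.1 Reduction to neighboring departments

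After scaling, all lengths lie in $[1,\rho]$. We number the departments in the order of a given single-row layout. We assume that this layout has no free space, since removing free space does not increase its value. *Step* $k\in[n-1]$ joins the departments $k$ and $k+1$. In the single-row layout it has length
$$g_k:=\frac{\ell_k+\ell_{k+1}}2 .$$

In a layout with centers $q$, department $i$ occupies the open interval $I_i=(q_i-\ell_i/2,\,q_i+\ell_i/2)$. Departments with given centers can be assigned to $m$ rows if and only if no point lies in more than $m$ of their intervals. This is the classical fact that the chromatic number of an interval graph equals its clique number [11].

A layout is *ordered* if $q_1\le\dots\le q_n$. A *path instance* is an instance in which only the weights $c_k:=w_{k,k+1}$ may be non-zero.

**Lemma 2.**

a) *Let the given single-row layout have value $v_1$. If a random $m$-row layout satisfies $\mathbb E|q_{k+1}-q_k|\le\alpha g_k$ for all $k\in[n-1]$, then its expected value is at most $\alpha v_1$. If such a random layout exists for every finite sequence of lengths in $[1,\rho]$, then $R_m(\rho)\le\alpha$.*

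b) *A path instance satisfies $v_1^*=\sum_kc_kg_k$ and has an ordered optimal $m$-row layout.*

*Proof.* a) For $i<j$ we have $\mathbb E|q_j-q_i|\le\alpha\sum_{k=i}^{j-1}g_k$, and the sum is the single-row distance of $i$ and $j$. Multiply by $w_{ij}$ and add. For the second claim, start from an optimal single-row layout.

b) In a single row, $k$ and $k+1$ have distance at least $g_k$, and the order $(1,\dots,n)$ attains all these bounds. Given an $m$-row layout, keep the rows and replace $q_i$ by $\sum_{k<i}|q_{k+1}-q_k|$. No distance decreases, so the new layout is feasible. It is ordered and has the same value. □

### 2.2 Relation between single-row and double-row layouts

We shorten a step by changing the row there. The amounts of shortening are given by vectors $\sigma,u\in\mathbb R^{n-1}$ with
$$\sigma_k\le g_k,\quad u_k\le g_k,\qquad k\in[n-1],\tag{1}$$
$$\sigma_{i-1}+\sigma_i\le\ell_i,\qquad 2\le i\le n-1,\tag{2}$$
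$$u_{k-1}+u_{k+1}\le2g_k,\qquad 2\le k\le n-2.\tag{3}$$
Constraints of the form (2) and (3) also describe the radii of disjoint balls with prescribed centers [7]. Here negative entries are allowed.

**Definition 3.** *Let $\sigma,u$ satisfy (1)–(3). In the layout $L_0$ the row changes at every step, and $q_{k+1}-q_k=g_k-\sigma_k$. In the layout $L_e$, $e\in\{1,2\}$, the row changes exactly at the steps $k\equiv e\pmod 2$. These steps have $q_{k+1}-q_k=g_k-u_k$, and all other steps have $q_{k+1}-q_k=g_k$.*

All three layouts are ordered by (1), so for feasibility it suffices to check successive departments of a row. In $L_0$ these are $i-1$ and $i+1$, and (2) gives
$$q_{i+1}-q_{i-1}\ge g_{i-1}+g_i-\ell_i=\frac{\ell_{i-1}+\ell_{i+1}}2 .$$
In $L_e$ they are $k,k+1$ or $k-1,k+2$ for some $k\not\equiv e\pmod2$. The first pair has distance $g_k$. For the second pair, (3) gives
$$q_{k+2}-q_{k-1}\ge g_{k-1}-g_k+g_{k+1}=\frac{\ell_{k-1}+\ell_{k+2}}2 .$$

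For equal lengths and $u=g$, the layouts $L_1$ and $L_2$ have the same centers as the two layouts of [5, Definition 4]. For unequal lengths the choice $u=g$ may violate (3). The layout $L_0$ compensates for this.

**Lemma 4.** *For every $\ell\in[1,\rho]^n$ there are $\sigma,u$ that satisfy (1)–(3) and*
$$2\sigma_k+u_k\ge\frac{8}{3+\rho}\,g_k,\qquad k\in[n-1].\tag{4}$$
*They can be computed with $O(n)$ arithmetic operations.*

*Proof.* For $\rho=1$ take $\sigma_k=\frac12$ and $u_k=1$. Now let $\rho>1$, and put $a=\frac{1+\rho}2$ and $\beta=\frac{a-1}{a+1}$. The right-hand side of (4) is $\frac{4g_k}{a+1}$.

Suppose first that every department is *short* (length $1$) or *long* (length $\rho$). Call a short department *isolated* if it has no short neighbor. We choose $\sigma_k$ and $u_k$ as follows.

| Type | Departments joined by step $k$ | $g_k$ | $\sigma_k$ | $u_k$ | Slack in (4) |
|---|---|---|---|---|---|
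| I | both short | $1$ | $\frac12-\beta$ | $1$ | $0$ |
| II | long and non-isolated short | $a$ | $\frac12+\beta$ | $1$ | $0$ |
| III | long and isolated short | $a$ | $\frac12$ | $a$ | $\frac{(a-1)^2}{a+1}$ |
| IV | both long | $2a-1$ | $a-\frac12$ | $a$ | $\frac{3(a-1)^2}{a+1}$ |

The last column proves (4). Since $0\le\beta\le a-1$, every $\sigma_k$ is at most $a-\frac12=\frac\rho2$. Hence (1) can be read off the table, and (2) holds for long departments. At an isolated short department both steps have $\sigma=\frac12$. At any other short department one step has $\sigma=\frac12-\beta$ and the other has $\sigma\le\frac12+\beta$. This proves (2).

If step $k$ is not of type I, then (3) follows from $u_{k\pm1}\le a\le g_k$. If it is of type I, then the steps $k\pm1$ are of type I or II, so $u_{k\pm1}=1=g_k$. This proves (3).

For general $\ell$ and $y\in[1,\rho]$, let $\ell^y_i=\rho$ if $\ell_i>y$ and $\ell_i^y=1$ otherwise. Then $\ell=\frac1{\rho-1}\int_1^\rho\ell^y\,dy$. Let $\sigma^y,u^y$ be the vectors that the table assigns to $\ell^y$, and let $\sigma,u$ be their averages over $y\in[1,\rho]$. For fixed $\rho$, the conditions (1)–(4) are linear in $(\ell,\sigma,u)$, so they are preserved by averaging.

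Finally, $\sigma_k^y$ and $u_k^y$ are step functions of $y$ that can jump only at $\ell_{k-1},\dots,\ell_{k+2}$. Each average therefore takes a constant number of operations. □

**Theorem 5.** *Let all lengths lie in $[1,\rho]$, and let a single-row layout of value $v_1$ be given. With $\sigma,u$ from Lemma 4, the values of the three layouts satisfy*
$$\tfrac12v_{L_0}+\tfrac14v_{L_1}+\tfrac14v_{L_2}\le\frac{1+\rho}{3+\rho}\,v_1 .$$
*Hence $R_2(\rho)\le\frac{1+\rho}{3+\rho}$ for all $\rho\ge1$. For $1\le\rho\le3$ we have $R_2(\rho)=\frac{1+\rho}{3+\rho}$.*

*Proof.* Choose $L_0,L_1,L_2$ with probabilities $\frac12,\frac14,\frac14$. By (4), step $k$ has expected length
$$g_k-\frac{\sigma_k}2-\frac{u_k}4\le\frac{1+\rho}{3+\rho}\,g_k .$$
So Lemma 2a) gives the upper bounds.

Now let $\rho\le3$, so that $a=\frac{1+\rho}2\le2$. Consider the path instance with $\ell=(\rho,1,1,\rho)$ and $c=(1,2,1)$. It has $v_1^*=3+\rho$. Take any double-row layout and put $d_k=|q_{k+1}-q_k|$. We show that its value $d_1+2d_2+d_3$ is at least $2a=1+\rho$.

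a) Let $2$ and $3$ lie in different rows. Then each of $1$ and $4$ shares a row with one of them. Thus $d_1+d_2\ge a$ and $d_2+d_3\ge a$.

b) Let $2$ and $3$ share a row with $1$ or with $4$. Then $d_2\ge1$ and $\max\{d_1,d_3\}\ge a$, so the value is at least $a+2\ge2a$.

c) Otherwise $2,3$ share one row and $1,4$ share the other. Then $d_2\ge1$ and $d_1+d_2+d_3\ge\rho$. □

## 3 The multi-row facility layout problem

For large $\rho$, Theorem 5 guarantees a saving of order $1/\rho$ only. We now show that the true order is $1/\ln\rho$, and we treat all $m\ge2$ at once. Throughout this section,
$$\Lambda:=\ln\rho,\qquad\Omega_m(\rho):=(m-1)\,\frac{R_m(\rho)}{1-R_m(\rho)} .$$
We will see that $R_m(\rho)<1$. Then $R_m=\Omega_m/(m-1+\Omega_m)$, and our aim is to show that $\Omega_m(\rho)-1$ has order $\Lambda$. Section 3.1 contains the upper bounds and Section 3.2 the lower bounds. They are combined in Section 3.3. Section 3.4 gives the sharp constant for many rows.

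### 3.1 Multi-row layouts obtained by contraction

**Definition 6.** *Given factors $\tau_1,\dots,\tau_n>0$, the contraction of the single-row layout has the centers given by $q_1=0$ and*
$$q_j-q_i=\frac{\tau_i\ell_i+\tau_j\ell_j}2+\sum_{i<h<j}\tau_h\ell_h,\qquad i<j.\tag{5}$$

The departments keep their true lengths, so a contraction may need several rows. Increasing a factor does not decrease any distance. If the factors are random and $\mathbb E\tau_i\le\alpha$ for all $i$, then $\mathbb E(q_{k+1}-q_k)\le\alpha g_k$, as required in Lemma 2a). The next lemma controls the number of rows.

**Lemma 7.** *Let $J_j$ be finitely many pairwise disjoint open intervals with centers $y_j$ and lengths $\ell_j\in[L,Le^{P}]$, where $L>0$ and $P\ge0$. Let $0<s\le t$. Suppose that the numbers $\kappa_j\in[0,1]$ satisfy $\kappa_j|y_j|\le s\ell_j/2$, and that $\kappa_j=0$ whenever $|y_j|\ge t\ell_j/2$. Then*
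$$\sum_j\kappa_j\le(s+1)\left(1+P+\ln\frac ts\right).$$
*In particular, at most $(t+1)(1+P)$ indices $j$ satisfy $|y_j|<t\ell_j/2$.*

*Proof.* If $\kappa_j>0$ and $y\in J_j$, then $\kappa_j|y|\le(s+1)\ell_j/2$ and $|y|\le H:=(t+1)Le^P/2$. Since the intervals are disjoint,
$$\sum_j\kappa_j=\sum_j\int_{J_j}\frac{\kappa_j}{\ell_j}\,dy\le\int_{-H}^{H}\min\left\{\frac1L,\frac{s+1}{2|y|}\right\}dy=(s+1)\left(1+P+\ln\frac{t+1}{s+1}\right).$$
Moreover $\frac{t+1}{s+1}\le\frac ts$. For the last claim, take $s=t$ and let $\kappa_j$ be the indicator of $|y_j|<t\ell_j/2$. □

**Corollary 8.** *Let $t>0$ and $S\subseteq[n]$. In a contraction with $\tau_j\ge1/t$ for all $j\in S$, the departments of $S$ can be assigned to $\lfloor(t+1)(1+\Lambda)\rfloor$ rows.*

*Proof.* Fix $x\in\mathbb R$ and put $y_j=t(q_j-x)$. By (5), the open intervals with centers $y_j$ and lengths $\ell_j$, $j\in S$, are disjoint. We have $x\in I_j$ if and only if $|y_j|<t\ell_j/2$. So Lemma 7 bounds the number of intervals $I_j$, $j\in S$, that contain $x$. □

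**Proposition 9.** *For $m\ge2$ and $\rho\ge1$ we have $R_m(\rho)<1$ and $\Omega_m(\rho)\le\min\{\rho,\,6(1+\Lambda)\}$.*

*Proof.* First assign the departments cyclically to the $m$ rows, and let all factors equal $\alpha=\frac{\rho}{\rho+m-1}$. Put $z=\frac{\ell_i+\ell_{i+m}}2\le\rho$. Then $q_{i+m}-q_i\ge\alpha(z+m-1)\ge z$, so the layout is feasible. Hence $R_m(\rho)\le\alpha<1$ and $\Omega_m(\rho)\le\rho$.

For the second bound put $\lambda=1+\Lambda$. We distinguish two cases.

a) Let $m-1\le3\lambda$. By Corollary 8, the contraction with all factors $\frac12$ fits into $D=\lfloor3\lambda\rfloor\ge m-1$ rows. Select $m-1$ of these rows uniformly at random and keep them. Give all other departments the factor $1$ and put them into one further row. The selected rows stay feasible because no distance decreases, and the further row is feasible by (5). We have $\mathbb E\tau_i=1-\frac{m-1}{2D}$ for all $i$. Thus $1-R_m(\rho)\ge\frac{m-1}{6\lambda}$, and $\Omega_m(\rho)\le6\lambda$.

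b) Let $m-1>3\lambda$, and put $t=\frac m\lambda-1>2$. By Corollary 8, the contraction with all factors $1/t$ fits into $m$ rows. So $R_m(\rho)\le1/t$ and
$$\Omega_m(\rho)\le\frac{m-1}{t-1}=\frac{(m-1)\lambda}{m-2\lambda}\le3\lambda. \qquad\square$$

### 3.2 Instances with a small gain

We use three families of path instances. The first serves for small spread, the second for many rows and the third for few rows.

**Proposition 10.** *For $m\ge2$ and $1\le\rho\le2$ we have $mR_m(\rho)\ge1+\frac{\rho-1}{20}$.*

*Proof.* Put $\delta=\rho-1\in[0,1]$. Theorem 5 gives $2R_2(\rho)=1+\frac{\delta}{4+\delta}$, so let $m\ge3$ and $j=\lfloor m/3\rfloor$.

Take $2m$ departments. The first $j$ and the last $j$ have length $\rho$, and the others have length $1$. Let $c_k=\min\{k,2m-k\}$. Then
$$v_1^*=\sum_kc_k+2\delta\sum_{i=1}^j\left(i-\tfrac12\right)=m^2+\delta j^2 .$$
An ordered $m$-row layout has value $\sum_{i>m}q_i-\sum_{i\le m}q_i=\sum_i|q_i-x|$, where $x=q_m$.

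There are more than $m$ departments among $j,\dots,2m-j+1$. Two of them share a row, so $q_{2m-j+1}-q_j\ge1$. Hence one of the two groups of $j$ departments at the ends, call it $G$, satisfies $|q_i-x|\ge\frac12\ge\frac\delta2$ for all $i\in G$.

We claim that a row with $p$ departments, of which $p'$ lie in $G$, contributes at least $p-1+p'\delta/2$ to the value. For $p\le1$ this follows from the choice of $G$. For $p\ge2$, the contribution is at least the distance between the outermost centers of the row, which is at least $p-1+p'\delta/2$. Summing over the rows gives $v_m^*\ge m+j\delta/2$.

With $z=j/m\in[\frac15,\frac13]$ we obtain
$$mR_m(\rho)\ge\frac{1+z\delta/2}{1+z^2\delta}=1+\frac{z(\frac12-z)\,\delta}{1+z^2\delta}\ge1+\frac{\delta/18}{10/9}=1+\frac\delta{20}. \qquad\square$$

In the second family the departments form blocks whose sizes grow geometrically on both sides of a central point.

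**Proposition 11.** *For $m\ge2$ and every integer $N$ with $1\le N<\rho$,*
$$R_m(\rho)\ge\frac{1-(N/\rho)^{N/m}}{2(N+1)} .$$

*Proof.* Let $B=\lceil m/N\rceil$ and $\gamma=(\rho/N)^{N/m}>1$. A *block of level $b$* consists of $N$ departments of lengths $\gamma^b,2\gamma^b,\dots,N\gamma^b$. The right half of the instance consists of blocks of levels $0,1,\dots,B-1$ in this order, and the left half is its mirror image. All lengths lie in $[1,\rho]$ because $B-1<m/N$.

Let $e_b^-$ and $e_b^+$ be the outermost departments of the left and the right block of level $b$. Let $c_k$ be the sum of $\gamma^{-b}$ over all $b$ with $e_b^-\le k<e_b^+$. Then an ordered layout has value
$$\sum_{b=0}^{B-1}\gamma^{-b}\left(q_{e_b^+}-q_{e_b^-}\right).\tag{6}$$
The blocks of level at most $b$ have total length at most $N(N+1)\gamma^b/(1-\gamma^{-1})$. Therefore
$$v_1^*\le\frac{BN(N+1)}{1-\gamma^{-1}} .$$

Consider an ordered $m$-row layout, and let $x$ be the center of the last department of the left half. Suppose that exactly $a$ intervals of some block of level $b$ contain $x$. If $a<N$, then one of the $a+1$ longest intervals of the block misses $x$, and its length is at least $(N-a)\gamma^b$. So the outermost center of the block has distance at least $(N-a)\gamma^b/2$ from $x$. This also holds for $a=N$.

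The numbers $a$ of the $2B$ blocks add up to at most $m$. Thus (6) gives
$$v_m^*\ge\frac{2BN-m}2\ge\frac{BN}2 .$$
Dividing the two estimates proves the claim. □

The third family is modeled on a Cantor set, with long departments in the role of the removed intervals. The point is that a long department can only move towards a neighbor by covering many unit departments.

**Proposition 12.** *Let $m\ge2$, let $K\ge1$ be an integer, and let $\rho\ge2\cdot4^K-1$. Then*
$$1-R_m(\rho)\le\frac{13\,(m-1)}{6K}.$$

*Proof.* Define sequences of lengths by
$$W_0=(1),\qquad W_j=(W_{j-1},\;2\cdot4^j-1,\;W_{j-1}).$$
The departments of length $1$ are called *leaves*. The sequence $W_j$ has $2^j$ leaves, and it starts and ends with a leaf. By induction, the single-row distance between its first and its last center is less than $4^{j+1}$.

We use the lengths $W_K$. Every step joins a leaf to a department of length $2\cdot4^j-1$ for some $j\in[K]$, which we call the *level* of the step. A step $k$ of level $j$ has $g_k=4^j$, and we give it the weight $c_k=2^{-j}$. There are $2^{K-j+1}$ such steps, so
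$$v_1^*=2K\cdot2^K .$$

Fix any $m$-row layout and let $v$ be its value. Put $s_k=g_k-|q_{k+1}-q_k|$, with positive part $s_k^+$ and negative part $s_k^-$. Then $v_1^*-v=\sum_kc_k(s_k^+-s_k^-)$.

Consider a step $k$ of level $j$. It joins a department $D$ of length $2\cdot 4^j-1$ to an end of a copy $U_k$ of $W_{j-1}$. Let $a_k$ be the number of leaves of $U_k$ whose centers lie in $I_D$. We write $h\in U_k$ if step $h$ joins two departments of $U_k$. We claim that
$$s_k^+\le4\cdot2^ja_k+\frac12+\sum_{h\in U_k}s_h^- .\tag{7}$$

If $a_k=2^{j-1}$, then (7) follows from $s_k\le4^j$. Otherwise, among the $a_k+1$ leaves of $U_k$ that are closest to $D$ in the single-row order, there is a leaf $f$ with $q_f\notin I_D$. Let $\Delta$ be the single-row distance between $f$ and the leaf of step $k$. We show that $\Delta\le4\cdot2^ja_k$. If $a_k=0$, then $\Delta=0$. If $a_k\ge1$, choose $i\le j-1$ with $2^{i-1}\le a_k<2^i$. The two leaves lie in a common copy of $W_i$, so
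$$\Delta<4\cdot2^i\cdot2^i\le4\cdot2a_k\cdot2^{j-1}=4\cdot2^ja_k .$$
The triangle inequality along the steps from $f$ to $D$ now gives
$$4^j-\frac12\le|q_D-q_f|\le(4^j-s_k)+\Delta+\sum_{h\in U_k}s_h^- .$$
This proves (7), whose right-hand side is non-negative.

We multiply (7) by $c_k$ and sum over $k$. The three terms are bounded as follows.

a) The center of a leaf lies in its own interval, and hence in at most $m-1$ others. So $\sum_ka_k\le(m-1)2^K$.

b) We have $\frac12\sum_kc_k=\sum_{j=1}^K2^{K-2j}\le2^K/3$.

c) A step $h$ of level $i$ lies in $U_k$ for exactly one step $k$ of each level $j>i$, and for no other step $k$. So $s_h^-$ receives the coefficient $\sum_{j=i+1}^K2^{-j}<c_h$.

Altogether,
$$v_1^*-v\le\left(4(m-1)+\tfrac13\right)2^K\le\tfrac{13}3(m-1)2^K .$$
Division by $v_1^*$ completes the proof. □

### 3.3 Relation between optimal single-row and multi-row layouts

**Theorem 13.** *For all $m\ge2$ and $\rho\ge1$,*
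$$\frac{1+\frac1{420}\ln\rho}{m+\frac1{420}\ln\rho}\;\le\;R_m(\rho)\;\le\;\frac{1+8\ln\rho}{m+8\ln\rho}.$$

*Proof.* We have to show that $1+\Lambda/420\le\Omega_m(\rho)\le1+8\Lambda$.

The upper bound follows from Proposition 9. For $\Lambda\le3$, convexity gives $\rho\le1+\frac{e^3-1}3\Lambda\le1+8\Lambda$. For $\Lambda\ge3$ we have $6(1+\Lambda)\le1+8\Lambda$.

We turn to the lower bound. The function $R_m$ is non-decreasing, so Proposition 10 gives $R_m(\rho)\ge1/m$. This implies $\Omega_m(\rho)\ge mR_m(\rho)$. Since $\rho-1\ge\Lambda$, Proposition 10 also yields
$$\Omega_m(\rho)\ge1+\frac{\min\{\Lambda,1\}}{20}.$$
This settles the case $\Lambda\le21$. For $\Lambda>21$ we have $\Lambda/20\ge1+\Lambda/420$, so it suffices to prove $\Omega_m(\rho)\ge\Lambda/20$.

a) Let $m\ge\Lambda/4$. Proposition 11 with $N=1$ and the inequality $1-e^{-y}\ge\frac y{1+y}$ for $y\ge0$ give
$$\Omega_m(\rho)\ge mR_m(\rho)\ge\frac{m\Lambda}{4(m+\Lambda)}\ge\frac\Lambda{20}.$$

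b) Let $m<\Lambda/4$. We apply Proposition 12 with $K=\lfloor\log_4(\rho/2)\rfloor\ge\frac{\Lambda}{\ln4}-\frac32$ and obtain
$$\Omega_m(\rho)=\frac{m-1}{1-R_m(\rho)}-(m-1)\ge\frac{6K}{13}-m+1\ge0.33\,\Lambda-m\ge\frac\Lambda{20}. \qquad\square$$

We note two consequences. As $\rho\to\infty$, the number of rows needed to guarantee $v_m^*\le v_1^*/2$ for all instances of spread at most $\rho$ is $\Theta(\ln\rho)$. As $\eta\to0$, the spread needed for an instance with $v_2^*>(1-\eta)v_1^*$ is $e^{\Theta(1/\eta)}$. So every family of instances whose ratios approach $\frac{n-2}{n-1}$, as in [5, Theorem 12], needs a spread that is at least exponential in $n$.

### 3.4 The sharp constant for many rows

For large $\Lambda$ and large $m/\Lambda$, Corollary 8 gives an upper bound of about $\Lambda/m$, while Proposition 11 gives a lower bound of about $\Lambda/(2m)$. We close this gap. Departments of very different lengths receive independent random factors, and the few departments that then overlap too many others are repaired.

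**Theorem 14.** *For every $\eta>0$ there is a $K>0$ such that*
$$(1-\eta)\,\frac{\ln\rho}{2m}\le R_m(\rho)\le(1+\eta)\,\frac{\ln\rho}{2m}$$
*whenever $\ln\rho\ge K$ and $m\ge K\ln\rho$.*

*Proof.* For fixed $N$, as $\Lambda\to\infty$ and $m/\Lambda\to\infty$, the bound of Proposition 11 equals $(1+o(1))\frac N{N+1}\cdot\frac\Lambda{2m}$. Choosing $N$ large proves the lower bound.

For the upper bound fix $\varepsilon\in(0,1)$, and then fix $P\ge1$ with
$$(1+e^{-P})\left(1+P+\ln\frac2\varepsilon\right)\le(1+\varepsilon)P .\tag{8}$$
Define $t$ by $m=(\frac12+3\varepsilon)\,t\Lambda$. Below, $t$ and $\Lambda$ are assumed to be sufficiently large in terms of $\varepsilon$ and $P$ only. We divide the proof into three parts.

1\) *A random contraction.* Partition the departments into the classes
$$C_b=\{j: e^{bP}\le\ell_j<e^{(b+1)P}\},\qquad b=0,\dots,\lfloor\Lambda/P\rfloor .$$
Let the variables $Q_b$ be independent and uniform on $[\varepsilon,2+\varepsilon]$. Consider the contraction with $\tau_j=Q_b/t$ for $j\in C_b$.

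Let $X_i$ be the number of departments $j$, including $i$, with $\ell_j\ge\ell_i$ and $I_j\cap I_i\ne\emptyset$. We call $i$ *crowded* if
$$X_i>M:=\left(\tfrac12+\varepsilon\right)t\Lambda .$$

2\) *Every department is crowded with probability at most $\varepsilon^2$.* Fix $i\in C_a$.

A department $j\in C_a\cup C_{a+1}$ that is counted by $X_i$ satisfies $|q_j-q_i|<\ell_j$. All factors are at least $\varepsilon/t$. Hence, by (5), the open intervals with centers $\frac t\varepsilon(q_j-q_i)$ and lengths $\ell_j$ are disjoint. By Lemma 7, these two classes contribute at most
$$X':=\left(\frac{2t}\varepsilon+1\right)(1+2P)$$
to $X_i$.

Now let $b\ge a+2$. For $j\in C_b$, let $y_j$ have the sign of $j-i$, and let $|y_j|$ be $\ell_j/2$ plus the total length of the departments of $C_b$ strictly between $i$ and $j$. These numbers are not random, and the open intervals with centers $y_j$ and lengths $\ell_j$, $j\in C_b$, are disjoint.

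By (5) we have $|q_j-q_i|\ge Q_b|y_j|/t$. Moreover $\ell_i\le e^{-P}\ell_j$. So if $I_j$ meets $I_i$, then
$$Q_b\,|y_j|<\frac{T\ell_j}2,\qquad\text{where } T:=(1+e^{-P})\,t .\tag{9}$$
Let $Y_b$ be the number of $j\in C_b$ that satisfy (9). It depends only on $Q_b$, so the variables $Y_b$ are independent. There are at most $\Lambda/P$ of them, and
$$X_i\le X'+\sum_{b\ge a+2}Y_b .$$

Let $\kappa_j$ be the probability of (9). Since $\Pr(Q_b<z)\le z/2$ for $z\ge0$, we have $\kappa_j|y_j|\le T\ell_j/4$. Since $Q_b\ge\varepsilon$, inequality (9) can only hold if $|y_j|<T\ell_j/(2\varepsilon)$. Lemma 7, with $T/2$ and $T/\varepsilon$ in the roles of $s$ and $t$, and (8) give
$$\mathbb EY_b\le\left(\frac T2+1\right)\left(1+P+\ln\frac2\varepsilon\right)\le(1+\varepsilon)\left(\frac t2+1\right)P .$$
The last claim of Lemma 7 gives $0\le Y_b\le(T/\varepsilon+1)(1+P)\le X'$.

For large $t$ and $\Lambda$ it follows that
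$$M-X'-\sum_b\mathbb EY_b\ge\frac\varepsilon2\,t\Lambda-2\Lambda-X'\ge\frac\varepsilon4\,t\Lambda .$$
The variance of $\sum_bY_b$ is at most $(X')^2\Lambda/P$, and $X'/t$ is bounded in terms of $\varepsilon$ and $P$ for $t\ge1$. For large $\Lambda$, Chebyshev's inequality therefore yields
$$\Pr(X_i>M)\le\frac{16\,(X'/t)^2}{\varepsilon^2P\Lambda}\le\varepsilon^2 .$$

3\) *Repair.* Assign the departments that are not crowded to rows greedily, in order of non-increasing length. Each of them meets at most $\lfloor M\rfloor-1$ earlier ones, so $\lfloor M\rfloor$ rows suffice.

Next, increase the factor of every crowded department by $\frac1{\varepsilon t}$. No distance decreases, so the rows just constructed stay feasible. By Corollary 8, the crowded departments now fit into at most
$$(\varepsilon t+1)(1+\Lambda)\le2\varepsilon t\Lambda$$
further rows. In every outcome we have thus used at most $M+2\varepsilon t\Lambda=m$ rows.

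By part 2), the final factor of each department has expectation at most
$$\frac{1+\varepsilon}t+\frac{\varepsilon^2}{\varepsilon t}=\frac{1+2\varepsilon}t .$$
Lemma 2a) gives
$$R_m(\rho)\le\frac{1+2\varepsilon}t=(1+2\varepsilon)(1+6\varepsilon)\,\frac\Lambda{2m},$$
and it remains to choose $\varepsilon$ small in terms of $\eta$. □

## 4 Conclusion and future work

We have shown that the worst-case gain from additional rows is governed by the logarithm of the spread. This connects the two extremes found in [5]. For every fixed spread, $m$ rows reduce the optimal value to $O(v_1^*/m)$, however many departments there are. A second row can save less than a fraction $\eta$ only if the spread is exponential in $1/\eta$. We obtained the exact ratio for two rows and spread at most $3$, and the sharp constant $\frac12$ when $\rho$ and $m/\ln\rho$ are large.

Several questions remain open. We do not know $R_2(\rho)$ exactly for $\rho>3$; by Theorem 13, the formula of Theorem 5 is not tight for large $\rho$. It would also be interesting to know whether $(1-R_2(\rho))\ln\rho$ converges as $\rho\to\infty$, and to which limit. Finally, our results concern the worst case, and we have not tested the layouts of Definition 3 computationally. They are cheap to compute and could serve as start solutions with a guarantee for the exchange heuristics of [5].
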